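# Polynomial-Size Second-Order Cone Representations of the Envelopes of Linear Fractional Functions over a Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tawarmalani and Sahinidis gave a second-order cone representation of the envelopes of $x/y$ over a rectangle. For a general ratio of affine functions of $n$ variables, the known exact representations have exponential size. We prove that polynomial size suffices. Let $u$ and $v$ be rational affine functions, and consider a rational hypercube on which $v$ does not vanish. Then the convex hull of the graph of $u/v$ is the projection of a second-order cone system that can be written down in time polynomial in the encoding length of the data. The two functions may share variables and have coefficients of any sign. The same holds for the product $uv$. The degree of the polynomial is large. Short reductions from a known lower bound show that the result for ratios fails, even with semidefinite constraints, over a general polytope or over the vertices of a hypercube.

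**Key words:** Convex Envelopes, Fractional Programs, Multiplicative Programs, Second-Order Cone Programming, Extended Formulations

## 1. Introduction

This paper shows that the tightest convex relaxation of a linear fractional term over a hypercube is a second-order cone program of polynomial size. By a hypercube we mean any product of compact intervals. The terms we consider are

$$f(x)=\frac{u(x)}{v(x)}\qquad\text{and}\qquad f(x)=u(x)\,v(x),$$

where $u$ and $v$ are affine functions of $x\in\mathbb R^n$. They are the building blocks of sum-of-ratios and multiplicative programs.

Tawarmalani and Sahinidis [15] derived the envelopes of the bivariate term $x/y$ and expressed them with second-order cones. Their method identifies the generating set of an envelope and applies disjunctive programming to its pieces. For a general ratio, the pieces lie on the $n2^{n-1}$ edges of the hypercube, so the method gives an exponential formulation. Treating $u$ and $v$ as two new variables gives a small relaxation, but a weak one. The question is whether a formulation can be both exact and small. Efficient optimization does not settle this, since some polytopes with polynomial-time optimization algorithms have no small semidefinite formulation [10].

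Theorem 3.8 answers the question affirmatively. For rational data, with $v\ne0$ on the hypercube in the case of a ratio, we construct an exact description of the convex hull of the graph of $f$. Its size is polynomial in the encoding length. The formulation is a fixed level of the reformulation-linearization technique [12], applied to a redundant binary encoding of the edges and strengthened by three-dimensional cones.

In Section 2, we define the formulation and derive a penalty lemma for it. In Section 3, we prove that it is exact and compare it with earlier results. In Section 4, we show that two natural generalizations of the domain are impossible.

## 2. Overview of the Formulation

In this section, we encode the generating set by binary variables and define the inequalities that the formulation can certify. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

### 2.1. ENCODING THE GENERATING SET

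We may change variables affinely, complement variables, scale $f$, and add an affine function to $f$. Apart from the trivial case of constant $v$, we may therefore assume the following.

- The hypercube is $[0,1]^n$, and $f=u/v$ or $f=-uv$.
- The functions $u=a_0+\sum a_ix_i$ and $v=b_0+\sum b_ix_i$ have integer coefficients, and $v\ge2$ on the hypercube.
- For $i\ge1$ we have $b_i\ge0$, and $a_i>0$ if $b_i=0$.

Let $L$ be the encoding length after these steps. By padding, $L$ exceeds any absolute constant we need. To treat both terms together, put

$$(\omega(t),\eta(t))=\begin{cases}(t,\,1)&\text{for the ratio},\\ (1,\,-t)&\text{for the product},\end{cases}\qquad R=\frac{u}{\omega(v)}.$$

Then $\omega(v)f=\eta(v)u$.

The function $f$ is affine on every slice $v=t$. Hence the convex hull of its graph is generated by the edges in directions $e$ with $b_e>0$. Choose $O(L)$ positive integers $k_l$ whose subset sums are exactly $0,\dots,b_e-1$. With $K=2L^2$, substitute

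$$b_ex_e=\sum_l k_l\,x_{e,l}+\theta,\qquad \theta=\sum_{l=1}^{K}2^{-l}\theta_l+2^{-K}\theta_* . \tag{1}$$

We call the variables $x_i$ ($i\ne e$) and $x_{e,l}$ *coarse*.

Cover the range of $v$ by the $O(L)$ intervals $2^j[1,\frac32]$ and $2^j[\frac32,2]$, $j\ge1$, that meet it. A *block* consists of a direction $e$ and one of these intervals.

Fix a block. Multiply $v$ by $h=2^{-j}$ and rescale $u$ so that $f$ is unchanged. The interval becomes $J_0=[1,\frac32]$ or $[\frac32,2]$. From now on, $x$ denotes the vector of coarse variables, the $\theta_l$ and $\theta_*$. We write $X$ for its unit cube, and $a_i,b_i$ for the resulting coefficients of $u,v$.

Number the variables by nondecreasing $a_i/b_i$, placing those with $b_i=0$ last. Then, for all real $p,q$,

$$\text{the nonzero terms of the sequence }(pa_i-qb_i)_i\text{ change sign at most once.} \tag{2}$$

Introduce variables $\tau_l$ and put

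$$t(\xi)=\min J_0+\sum_{l=2}^{j}2^{-l}\tau_l+h\theta,\qquad \xi=(x,\tau)\in[0,1]^N .$$

Here $2L^2\le N=O(L^2)$. The *digits* of $t$ are $\tau_2,\dots,\tau_j,\theta_1,\dots,\theta_K$. Define

$$P=\{\xi\in[0,1]^N: v(x)=t(\xi)\}.$$

The variable $\theta$ cancels from this equation. After division by $h$, it reads $\beta^T\xi=\beta_0$, with integer coefficients of $O(L)$ bits.

Let $\Xi$ be the set of points of $P$ whose coordinates other than $\theta_*$ are binary. Every point of an edge in direction $e$ is represented in the set $\Xi$ of some block. Indeed, before scaling, (1) gives $v=T+\theta$ with $T$ an integer, and $[T,T+1]$ lies in one of the covering intervals.

A *dyadic interval* $I$ is obtained from $J_0$ by repeated halving. If $|I|\ge2^{-K}h$, it corresponds to a *prefix*, that is, to fixed values of the leading digits. Let $t_I(\xi)$ be $t(\xi)$ with those digits replaced by the prefix. This affine function maps $[0,1]^N$ onto $I$.

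### 2.2. LABELS AND CERTIFICATES

We use three kinds of affine functions of $\xi$, which we call *labels*.

1. A *string* is a vector of at most $w$ consecutive digits, where $w=\lceil24\log_2N\rceil$.
2. The *carries* are $\kappa_l(\xi)=\sum_j\operatorname{sgn}(\beta_j)\lfloor|\beta_j|/2^l\rfloor\,\xi_j$ for $0\le l\le N$. On $\Xi$, $\kappa_l$ is an integer within $N$ of $\beta_0/2^l$.
3. For each set of the form $B=\{i:|pa_i-qb_i|\ge1\}$ that does not contain the index of $\theta_*$, the *color* on $B$ is $\big(\sum_{i\in B}x_i,\ \sum_{i\in B}i\,x_i\big)$.

There are $O(N^2)$ such sets $B$. They can be listed from an arrangement of at most $2N$ lines in the $(p,q)$-plane. Thus there are polynomially many labels, and each has an explicit list of polynomially many possible values on $\Xi$.

For each label $\phi$ and each possible value $k$, introduce an indicator variable $\zeta_{\phi,k}$. The *defining equations* are

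$$\begin{gathered}\beta^T\xi=\beta_0,\qquad \xi_j^2=\xi_j\quad(\xi_j\ne\theta_*),\\ \sum_k\zeta_{\phi,k}=1,\qquad \zeta_{\phi,k}\zeta_{\phi,k'}=0\quad(k\ne k'),\qquad \zeta_{\phi,k}\,(\phi(\xi)-k)=0 .\end{gathered}$$

A *literal* is one of the functions $\xi_j$ and $1-\xi_j$.

**DEFINITION 2.1.** *A polynomial $p(\xi,\zeta)$ is* certified, *written $p\succeq0$, if it is a sum of*

- *multiples of the defining equations, of degree at most 14, and*
- *terms $g\cdot q(t_I)$, where $g$ is a product of at most 12 literals and indicators, and $q$ is a polynomial of degree at most two that is nonnegative on the dyadic interval $I$.*

We write $p\succeq p'$ for $p-p'\succeq0$. An *event* is a condition on the values of a few labels, identified with the corresponding sum of products of indicators. We use the following rules freely.

- An affine function that is nonnegative on $[0,1]^N$ is certified.
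- A certified inequality may be multiplied by such a function, or by an event.
- After multiplication by $\zeta_{\phi,k}$, the label $\phi$ may be replaced by $k$.
- An inequality between events is certified if it holds for every combination of label values.

The degree limits will never bind. The next two lemmas use products of three factors, and no later step uses more than ten.

### 2.3. A PENALTY LEMMA

The first lemma is a weak form of the knapsack cover inequalities [3]. Comparing truncated sums at successive scales is an idea from the threshold circuits of [2], which were applied to these inequalities in [1].

For $y\in\{0,1\}^N$, let $\delta_j$ denote the literal of $\xi_j$ that vanishes at $y$.

**LEMMA 2.2.** *Suppose $D=\beta^Ty-\beta_0>0$, and let $S=\{j:\beta_j(2y_j-1)>0\}$. Then*

$$\sum_{j\in S}\min\{|\beta_j|,(N-1)D\}\,\delta_j\succeq D .$$

*Proof.* Choose $m$ with $D\le2^m<2D$. Put

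$$g_l=\kappa_l(y)-\kappa_l(\xi)=\sum_j\pm\lfloor|\beta_j|/2^l\rfloor\,\delta_j,$$

where the sign is positive exactly for $j\in S$. Let $E_l$ be the event $g_l\ge1$. Note that $E_N=0$.

On the event $E_l(1-E_{l+1})$ we have $g_l-2g_{l+1}\ge1$. Also, $g_l-2g_{l+1}$ is at most the sum of those $\delta_j$, $j\in S$, for which bit $l$ of $|\beta_j|$ is one. Hence

$$E_m\preceq\sum_{l=m}^{N-1}E_l(1-E_{l+1})\preceq\sum_{j\in S}n_j\delta_j,$$

where $n_j$ is the number of ones in the binary expansion of $\lfloor|\beta_j|/2^m\rfloor$. Since $g_0=D$ by the defining equations,

$$D(1-E_m)\preceq(1-E_m)(g_0-2^mg_m)\preceq\sum_{j\in S}(|\beta_j|\bmod2^m)\,\delta_j .$$

Add $D$ times the first inequality to the second. The resulting coefficient of $\delta_j$ is at most $|\beta_j|$. It is also at most $(n_j+2)D\le(N-1)D$. ∎

**LEMMA 2.3.** *Let $d$ be a sum of literals and let $\nu\ge0$. Let $\psi$ be affine, with $\psi\ge-\nu$ on $[0,1]^N$ and $\psi\ge0$ on $\{\xi\in P:d=0\}$. Then $\psi+N\nu d\succeq0$. In particular, $Nd\succeq1$ if that set is empty.*

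*Proof.* If $d$ contains two complementary literals, then $d\succeq1$ and we are done. Otherwise $d=0$ defines a face $C$ of the cube.

Write $\psi=\psi_C+\sum\pi_j\delta_j$, where the sum runs over the distinct literals $\delta_j$ of $d$ and $\psi_C$ does not involve their variables. If some $\pi_j<-\nu$, then $\psi\ge-\nu\delta_j$ on the cube, and we are done. So assume $\psi\succeq\psi_C-\nu d$.

Let $y$ be a vertex of $C$ minimizing $\psi_C$. Then $\psi_C=\sum p_j\delta_j-\nu_0$ with $p_j\ge0$ and $\nu_0\le\nu$. We may assume $\nu_0>0$. Then $y\notin P$, and by symmetry $\beta^Ty>\beta_0$. Define $S$ as in Lemma 2.2, and put $p_j=\infty$ for the variables fixed on $C$.

For $\lambda\ge0$, obtain $y(\lambda)$ from $y$ by flipping all $j\in S$ with $p_j<\lambda|\beta_j|$. Let

$$D(\lambda)=\max\{0,\ \beta^Ty(\lambda)-\beta_0\}.$$

By the greedy rule for the continuous knapsack problem, $\int_0^\infty D(\lambda)\,d\lambda$ is the minimum of $\psi_C+\nu_0$ on $C\cap P$, and it is infinite if that set is empty. Hence $\int_0^{\lambda_1}D(\lambda)\,d\lambda=\nu_0$ for some $\lambda_1$.

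Apply Lemma 2.2 to $y(\lambda)$ and integrate over $[0,\lambda_1]$. The integral is a finite nonnegative combination, and it gives

$$\sum_{j\in S}\min\{p_j,(N-1)\nu_0\}\,\delta_j\succeq\nu_0 .$$

Thus $\psi_C+(N-1)\nu d\succeq0$. The last assertion is the case $\psi=-1$. ∎

## 3. Fractional and Multiplicative Terms

In this section, we fix a block and a function $\sigma(x)=f(x)+c^Tx+c_0$ that is nonnegative on $X$. Our goal is to prove

$$\omega(v)\,\sigma\succeq0. \tag{3}$$

On each slice $v=t$, a tangent plane proves that $\sigma\ge0$. That plane changes with $t$ at breakpoints that depend on $c$, so a fixed formulation cannot branch on them. Instead, Section 3.1 approximates the planes on dyadic intervals at a decreasing sequence of tolerances. Section 3.2 compares consecutive tolerances. Section 3.3 shows that two labels recognize an interval wherever $\sigma$ is small. Section 3.4 gives exact certificates at the last tolerance, and Section 3.5 adds the pieces up.

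### 3.1. TANGENT PLANES AND TILES

Let $\lambda J$ denote the interval concentric with $J$ and $\lambda$ times as long. For $t\in3J_0\subseteq[\frac12,\frac52]$ and real $s$, define

$$\begin{aligned}F(x;s,t)&=\omega(t)(c^Tx+c_0)+\eta(t)u(x)+s\,(t-v(x))\\ &=\omega(t)\sigma(x)+(s-R(x))(t-v(x)).\end{aligned} \tag{4}$$

The first expression shows that $F$ is affine in $x$. Call $(s,t)$ *good* if $F(\cdot\,;s,t)\ge0$ on $X$.

Since $F\ge0$ on the slice $v=t$, linear programming duality gives a good $s$ for every $t$. By (4), the good values form the interval from

$$\sup_{v(x)<t}\Big\{R(x)-\frac{\omega(t)\sigma(x)}{t-v(x)}\Big\}\qquad\text{to}\qquad\inf_{v(x)>t}\Big\{R(x)+\frac{\omega(t)\sigma(x)}{v(x)-t}\Big\}.$$

Let $s^*(t)$ be the larger of the left endpoint and $\min_XR$. Then $(s^*(t),t)$ is good, $s^*$ is nondecreasing, and $|s^*|\le\max_X|R|=2^{O(L)}$. The set of good pairs is closed and is convex in $s$. Filling in the jumps of $s^*$ therefore gives a continuous monotone curve of good pairs.

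Let $\operatorname{osc}(J)$ be the increase of $s^*$ over $3J$. For $\varepsilon\ge\varepsilon_*:=2^{-L^2}$, the *tiles of level* $\varepsilon$ are the maximal dyadic intervals $J$ with

$$|J|\operatorname{osc}(J)\le\varepsilon. \tag{5}$$

They partition $J_0$, and $|J|\ge\min\{\frac12,2^{-O(L)}\varepsilon\}$. We write $\varepsilon'=\varepsilon/N^{15}$ for the next level. Its tiles refine those of level $\varepsilon$.

A tile $J$ is *live* if it has a *witness*, that is, a point $x^\circ\in X$ with $v(x^\circ)\in J$ and $\sigma(x^\circ)\le\varepsilon$.

For each tile, choose good pairs $(s^-,t^-)$ and $(s^+,t^+)$ on the curve with

$$3J\subseteq[t^-,t^+],\qquad t^+-t^-\le6|J|,\qquad \varepsilon/2\le(s^+-s^-)|J|\le\varepsilon. \tag{6}$$

To do so, start at the ends of $3J$ and move outward if necessary, using the fact that the dyadic parent of $J$ violates (5). If $J=J_0$, take the ends of $3J_0$ and waive the lower bound $\varepsilon/2$.

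Let $s_J(t)$ be the affine function through the two pairs, and put

$$F_J(x,t)=F(x;s_J(t),t).$$

The coefficient $r_i(t)$ of $x_i$ in $F_J$ is affine in $t$. By (4), when the pair $(s,t)$ changes, the coefficient of $x_i$ in $F/\omega(t)$ changes by $pa_i-qb_i$, with $p,q$ independent of $i$. In particular,

$$\Delta_i:=\left|\frac{r_i(t^+)}{\omega(t^+)}-\frac{r_i(t^-)}{\omega(t^-)}\right|=|pa_i-qb_i|, \tag{7}$$

where $p$ and $q$ are the increments of $\eta/\omega$ and $s_J/\omega$ over $[t^-,t^+]$.

**LEMMA 3.1.** *Let $J$ be a tile of level $\varepsilon$, let $x\in X$, and let $t\in[t^-,t^+]$.*

*(a) $F_J(x,t)\ge-O(\varepsilon)$.*

*(b) If $v(x)\in J$, then $|s_J(t)-R(x)|=O\big((\sigma(x)+\varepsilon)/|J|\big)$. Consequently $F_J(x,t)=O(\sigma(x)+\varepsilon)$.*

*(c) If $J$ is live and $t'\in2J$, then $|r_i(t)|$ and $\Delta_i$ are $O(\varepsilon+|r_i(t')|)$.*

*Proof.* The function $F_J$ is quadratic in $t$. Its leading coefficient is the slope of $s_J$, which is $O(\varepsilon/|J|^2)$. For $t=\lambda t^-+(1-\lambda)t^+$ we therefore have

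$$F_J(x,t)=\lambda F_J(x,t^-)+(1-\lambda)F_J(x,t^+)-O(\varepsilon). \tag{8}$$

Both values of $F_J$ on the right are nonnegative, which proves (a).

In (b), $v(x)$ is at distance at least $|J|$ from $t^\pm$. Goodness and (4) show that $s^--R(x)$ and $R(x)-s^+$ are at most $O(\sigma(x)/|J|)$. Now use (6), and then (4).

For (c), set coordinate $i$ of a witness first to $0$ and then to $1$. At both points, $F_J(\cdot,t')\le O(\varepsilon)+|r_i(t')|$. At $t'$, both weights in (8) are $\Omega(1)$. So at both points the values $F_J(\cdot,t^\pm)$ lie between $0$ and $O(\varepsilon+|r_i(t')|)$. Subtracting bounds $r_i(t^\pm)$, and the claim follows. ∎

**LEMMA 3.2.** *(a) Each level has $O(N^4)$ live tiles.*

*(b) Let $J$ be a tile of level $\varepsilon$ and $J'$ a tile of level $\varepsilon$ or $\varepsilon'$. If $\operatorname{dist}(J,J')\le N^{23}|J'|$, then $|J|\le N^{24}|J'|$.*

*Proof.* (a) Minimizing $\sigma$ on a slice $v=t$ is a continuous knapsack problem with costs affine in $t$. As $t$ varies, the greedy order and the signs of the costs change $O(N^2)$ times. Hence $O(N^3)$ edges of $X$ contain a minimizer for every nonempty slice.

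For points $x^1,x^2$ with midpoint $\bar x$, direct computation gives

$$\sigma(\bar x)=\frac{\sigma(x^1)+\sigma(x^2)}2+\frac{(R(x^2)-R(x^1))(v(x^2)-v(x^1))}{4\,\omega(v(\bar x))}. \tag{9}$$

Since $R$ is monotone on each edge, $\sigma$ is convex or concave there. So the points of these edges with $v\in J_0$ and $\sigma\le\varepsilon$ form $O(N^3)$ segments. Every live tile meets the $v$-range of one of them.

Suppose such a range contains $\lambda I$, where $I$ is dyadic and $\lambda\ge6$. Let $x^1,x^2$ be the points of the segment over the left and right ends of $\lambda I$. Goodness, and then (9), give

$$\operatorname{osc}(I)\le R(x^2)-R(x^1)+O\Big(\frac{\varepsilon}{\lambda|I|}\Big)\le O\Big(\frac{\varepsilon}{\lambda|I|}\Big).$$

For a large constant $\lambda$, the interval $I$ then satisfies (5). Consequently, if a tile other than $J_0$ meets the range, the $\lambda$-fold dilate of its dyadic parent contains an endpoint of the range. This leaves $O(1)$ tiles of each length per segment, and there are at most $N$ lengths.

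(b) Otherwise the dyadic parent $I$ of $J'$ satisfies $3I\subseteq3J$. Then $|I|\operatorname{osc}(I)\le\varepsilon|I|/|J|\le\varepsilon'$, contradicting the maximality of $J'$. ∎

### 3.2. TRUNCATED SLACKS

Let $J$ be a live tile of level $\varepsilon$. Call $x_i$ *large* if $|r_i|\ge N^3\varepsilon$ throughout $J$, and *small* otherwise. For a small variable, $|r_i|$ and $\Delta_i$ are $O(N^3\varepsilon)$ by Lemma 3.1(c).

For a large variable, put $y_i=0$ if $r_i>0$ and $y_i=1$ if $r_i<0$. Let $\delta_i$ be the literal that vanishes at $y_i$. Let $x^J$ be $x$ with each large variable replaced by $y_i$.

Let $d_J$ be the sum of these $\delta_i$ and of the literals expressing disagreement with the prefix of $J$. Define

$$\Phi_J=F_J(x^J,t_J)+N^3\varepsilon\,d_J,\qquad Z_J=\{\xi\in P:d_J=0\}.$$

On $Z_J$ we have $x^J=x$ and $t_J=v(x)$, so $\Phi_J=\omega(v)\sigma$ there.

For a dyadic interval $I=[t_0,t_1]\subseteq J$, write $t_I=\lambda_0t_0+\lambda_1t_1$ with $\lambda_0+\lambda_1=1$. The weights $\lambda_j(\xi)$ are affine and nonnegative on the cube, and $\sum_j\lambda_j(t_I-t_j)=0$. We have the polynomial identities

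$$\begin{aligned}F_J(x,t_I)&=\sum_{j=0,1}\lambda_j\big[F_J(x,t_j)+s_J(t_j)(t_I-t_j)\big]\\ &=\sum_{j=0,1}\lambda_jF_J(x,t_j)-\big(s_J(t_1)-s_J(t_0)\big)|I|\,\lambda_0\lambda_1 .\end{aligned} \tag{10}$$

Comparison with a witness shows that $F_J(x^J,t)\le O(N^4\varepsilon)$ for $t\in J$. Together with Lemma 3.1(a) and (10) for $I=J$, this gives

$$-N^5\varepsilon\preceq\Phi_J\preceq N^5\varepsilon,\qquad\text{and}\qquad\sigma\le N^5\varepsilon\ \text{ on }Z_J. \tag{11}$$

Divide $J$ into $2^w$ equal *cells*. Since $K=2L^2$, each cell $I$ has a prefix. Let $\zeta_I$ be the event that the $w$ digits following the prefix of $J$ agree with $I$. Then $\sum_I\zeta_I=1$.

Let $d_I$ be $d_J$ plus the literals expressing disagreement with $I$ in these $w$ digits, and let $Z_I=\{\xi\in P:d_I=0\}$. On the event $\zeta_I$ we have $d_I=d_J$ and $t_I=t_J$. By Lemma 3.2(b), each cell lies in a single tile of the next level.

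**LEMMA 3.3.** *Let $I$ be a cell of a live tile $J$ of level $\varepsilon$.*

*(a) If $\sigma>\varepsilon'$ on $Z_I$, then $\zeta_I\Phi_J\succeq\zeta_I(\varepsilon'/4+\varepsilon d_J)$.*

*(b) If $I$ lies in a live tile $J'$ of level $\varepsilon'$, then $\zeta_I\Phi_J\succeq\zeta_I(\Phi_{J'}+\varepsilon d_J)$.*

*Proof.* Let $I=[t_0,t_1]$.

(a) On $Z_I$, equation (4) and Lemma 3.1(b) give

$$F_J(x,t_j)\ge\sigma-O\big(2^{-w}(\sigma+\varepsilon)\big)\ge\varepsilon'/2.$$

Lemma 2.3 with $\nu=O(\varepsilon)$ yields $F_J(x^J,t_j)+O(N\varepsilon)d_I\succeq\varepsilon'/2$. Multiply by $\zeta_I\lambda_j$ and sum over $j$. In the second line of (10), the coefficient of $\lambda_0\lambda_1$ has size $O(4^{-w}\varepsilon)\le\varepsilon'/4$. The term $N^3\varepsilon d_J$ in $\Phi_J$ covers the penalty and leaves at least $\varepsilon d_J$.

(b) Let $d'$ be the part of $d_{J'}$ that comes from large variables. Put

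$$\psi_j=F_J(x^J,t_j)-F_{J'}(x^{J'},t_j)-N^3\varepsilon'd'+\big(s_J(t_j)-s_{J'}(t_j)\big)(t_I-t_j).$$

On $Z_I$ we have $x^J=x$ and $t_I=v(x)$. There, by the definition of large variables,

$$\psi_j=F_{J'}(x,t_j)-F_{J'}(x^{J'},t_j)-N^3\varepsilon'd'\ge0.$$

Apply Lemma 3.1(b) to both tiles at a witness of $J'$. This gives $|s_J(t_j)-s_{J'}(t_j)|=O(\varepsilon/|J'|)$. The two terms of $\psi_j$ that belong to $J'$ are $O(N^4\varepsilon')$. Hence $\psi_j\ge-O(\varepsilon)$ on the cube, and Lemma 2.3 gives $\psi_j+O(N\varepsilon)d_I\succeq0$.

Multiply by $\zeta_I\lambda_j$, sum over $j$, and use the first line of (10) for both tiles. On $\zeta_I$ we have $t_{J'}=t_I$ and $d_{J'}-d'\preceq d_J$. The claim follows. ∎

### 3.3. RECOGNIZING A TILE

The prefix of a tile is too long to be a label. We replace it by a short test that is correct where $\sigma$ is small.

For a live tile $J$ of level $\varepsilon$, let

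$$B_J=\{i:\Delta_i\ge N^{21}\varepsilon\}.$$

For $\theta_*$ we have $\Delta_i\le2^{O(L)-K}<\varepsilon_*$, so its index is not in $B_J$. By (7), the color on $B_J$ is a label. By Lemma 3.1(c),

$$|r_i|=\Omega(\Delta_i)=\Omega(N^{21}\varepsilon)\ \text{ on }J\qquad(i\in B_J). \tag{12}$$

In particular, these variables are large. Let $\chi_J$ be the event that both of the following hold:

- $x$ and $y$ have the same color on $B_J$;
- $\xi$ agrees with the prefix of $J$ in the last $w$ digits of that prefix, or in all of them if there are fewer.

**LEMMA 3.4.** *Let $J$ be live at level $\varepsilon$. Suppose $x\in X$ satisfies $v(x)\in J_0$, $\sigma(x)\le N^{20}\varepsilon$, and $x_i=y_i$ for all $i\in B_J$. Then $\operatorname{dist}(v(x),J)\le N^{23}|J|$.*

*Proof.* We may assume $J\ne J_0$. Write $\omega^\pm=\omega(t^\pm)$ and consider

$$G(x)=F_J(x,t^+)/\omega^+-F_J(x,t^-)/\omega^- .$$

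This function is affine, with coefficients $\pm\Delta_i$. At a witness $x^\circ$ it is $O(\varepsilon)$.

For $i\in B_J$, Lemma 3.1(a,b) gives $|r_i|\,|x_i^\circ-y_i|=O(\varepsilon)$ on $J$. By (12), also $\Delta_i|x_i^\circ-y_i|=O(\varepsilon)$. Every other coefficient has size below $N^{21}\varepsilon$. Hence $|G(x)|=O(N^{22}\varepsilon)$.

Put $\gamma=(t^+-v)/\omega^+-(t^--v)/\omega^-$, so that $0<\gamma=O(|J|)$. By (4),

$$G(x)=(s^+-s^-)\frac{t^--v}{\omega^-}+(s^+-R)\gamma=(s^+-s^-)\frac{t^+-v}{\omega^+}+(s^--R)\gamma .$$

Suppose $v>t^++|J|$. Goodness of $(s^+,t^+)$ gives $s^+-R\le O(N^{20}\varepsilon/|J|)$. The first expression and the lower bound in (6) then give $v-t^-=O(N^{22}|J|)$.

If $v<t^--|J|$, goodness of $(s^-,t^-)$ and the second expression give $t^+-v=O(N^{22}|J|)$ in the same way. ∎

**LEMMA 3.5.** *Let $I$ be a cell of a live tile $J$ of level $\varepsilon$, and let $J'$ be a live tile of level $\varepsilon$ or $\varepsilon'$. If $I\subseteq J'$, then $1-\chi_{J'}\preceq O(N^4)d_I$. Otherwise $\chi_{J'}\preceq O(N^4)d_I$.*

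*Proof.* Let $\tilde\varepsilon$ be the level of $J'$. The symbols $B$, $y_i$ and $\delta_i$ refer to $J'$. By (11), $\sigma\le N^{20}\tilde\varepsilon$ on $Z_I$.

Call $i\in B$ *forced* if no point of $Z_I$ has $\delta_i=1$. For such $i$, Lemma 2.3 gives $N(d_I+1-\delta_i)\succeq1$. Multiplying by $\delta_i$ and using $\delta_i^2=\delta_i$, we obtain

$$\delta_i\preceq N\delta_id_I\preceq Nd_I. \tag{13}$$

*Case 1: $I\subseteq J'$.* For $t\in I$, Lemma 3.1(b) gives $F_{J'}(x,t)=O(N^{20}\tilde\varepsilon)$ on $Z_I$. If $\delta_i=1$ at a point of $Z_I$, then by (12), resetting $x_i$ to $y_i$ would contradict Lemma 3.1(a). So every $i\in B$ is forced.

The event that the color is wrong is $\preceq N\sum_B\delta_i\preceq N^3d_I$. The event that a tested digit is wrong is $\preceq d_I$. This proves the first claim.

*Case 2: $I\not\subseteq J'$ and $\operatorname{dist}(I,J')\le N^{23}|J'|$.* By Lemma 3.2(b), $|I|\le|J'|$. The dyadic interval of length $|J'|$ that contains $I$ differs from $J'$ and is fewer than $2^w$ positions away from it. So $I$ and $J'$ disagree in a tested digit, and $\chi_{J'}\preceq d_I$.

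*Case 3: $\operatorname{dist}(I,J')>N^{23}|J'|$.* Fix $t\in I$ and $t'\in J'$. Let $\pi_i$ and $\pi_i'$ be the coefficients of $x_i$ in $F_J(x,t)/\omega(t)$ and $F_{J'}(x,t')/\omega(t')$. Put

$$B_1=\{i\in B:\pi_i/\pi_i'\ge\tfrac12\},\qquad B_2=B\setminus B_1 .$$

Each $i\in B_1$ is forced, by the argument of Case 1 applied to $F_J$.

For $i\in B_2$, the difference $\pi_i-\pi_i'$ is nonzero and opposite in sign to $\pi_i'$. Therefore

$$x_i-y_i=-\operatorname{sgn}(\pi_i-\pi_i')\,\delta_i\qquad(i\in B_2).$$

These differences have the form $pa_i-qb_i$. By (2), there is a half-integer $i_0\in[\frac12,N+\frac12]$ such that

$$(i-i_0)(x_i-y_i)=\pm|i-i_0|\,\delta_i\qquad(i\in B_2),$$

with the same sign for all $i\in B_2$.

On the event $\chi_{J'}$ the colors agree, so $\sum_{i\in B}(i-i_0)(x_i-y_i)=0$. On this event, therefore, $\frac12\sum_{B_2}\delta_i\preceq N\sum_{B_1}\delta_i$. With (13), we get

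$$\chi_{J'}\sum_{i\in B}\delta_i\preceq O(N^3)\,d_I .$$

By Lemma 3.4, no point of $Z_I$ has $\sum_B\delta_i=0$. Lemma 2.3 gives $1\preceq N(d_I+\sum_B\delta_i)$. Multiplying by $\chi_{J'}$ completes the proof. ∎

### 3.4. THE LAST LEVEL

At level $\varepsilon=\varepsilon_*$, the rationality of the data provides exact certificates. Call a number *negligible* if its absolute value is at most $2^{O(L)}\sqrt\varepsilon$, and *significant* if its absolute value is at least $2^{-O(L)}$. A nonzero rational of $O(L)$ bits is significant.

In this subsection, we often treat $\theta$ as a single variable, with coefficient $r(t)$ in $F_J$. Lemma 3.1(c) applies to it, because $r$ is twice the coefficient of $\theta_1$. The coarse variables and $\theta$ have rational coefficients of $O(L)$ bits in $u$ and $v$.

We use two consequences of Lemma 3.1, for a witness $x^\circ$ and $t\in J$.

- **(W1)** Changing any coordinates of $x^\circ$ lowers $F_J(x^\circ,t)$ by at most $O(\varepsilon)$.
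- **(W2)** Suppose some coordinates of $x^\circ$ are moved to values that minimize $F_J(\cdot,\hat t\,)$ for one $\hat t\in J$. Then $F_J$ remains $O(N\varepsilon)$ on all of $J$.

For (W2), note that moving $x_i$ can raise $F_J$ somewhere on $J$ only if $r_i$ has a zero in $J$. In that case $r_i=O(\varepsilon)$.

**LEMMA 3.6.** *If $J=[t_0,t_1]$ is live at level $\varepsilon=\varepsilon_*$ and $|J|\ge h$, then $\Phi_J\succeq0$.*

*Proof.* Let $y$ be a vertex, with $\theta\in\{0,1\}$, that minimizes $F_J(\cdot,t_0)$. By (W2), the quadratic

$$F_J(y,t)=\omega(t)\sigma(y)+(s_J(t)-R(y))(t-v(y))$$

is $O(N\varepsilon)$ on an interval of significant length. Its coefficients are therefore negligible. Setting $t=v(y)$ shows that $\sigma(y)$ is negligible. Hence $s_J(t)-R(y)$ has negligible coefficients.

Let $r_i^\sharp(t)$ be the coefficient of $x_i$ in $F(x;R(y),t)$. It differs negligibly from $r_i(t)$ on $[t^-,t^+]$. Moreover,

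$$\frac{r_i^\sharp(t)}{\omega(t)}=\begin{cases}c_i+(a_i-R(y)b_i)/t&\text{for the ratio},\\ c_i-R(y)b_i-a_it&\text{for the product}.\end{cases}$$

Call $i$ *flat* if this expression is constant in $t$. Changing flat coordinates of $y$ does not change $R$.

If $i$ is not flat, then $\Delta_i$ is significant. By Lemma 3.1(c), $r_i$ is significant on $2J$, and so $r_i^\sharp$ has the same constant sign there. Thus, for $t\in2J$, the function $F(\cdot\,;R(y),t)$ is minimized at a point that differs from $y$ only in flat coordinates. At such a point it equals $\omega(t)\sigma\ge0$.

So $(R(y),t)$ is good for all $t\in2J$. As in Lemma 3.1(b), a witness satisfies $|R(x^\circ)-R(y)|=O(\varepsilon/|J|)$. Hence $|s_J-R(y)|=O(\varepsilon/|J|)$ on $J$. The affine functions

$$\psi_j=F_J(x^J,t_j)+(s_J(t_j)-R(y))(t_J-t_j)$$

are therefore at least $-O(\varepsilon)$ on the cube. On $Z_J$ they equal $F(x;R(y),t_j)\ge0$. Apply Lemma 2.3, multiply by $\lambda_j$, and use (10). ∎

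**LEMMA 3.7.** *If $J=[t_0,t_1]$ is live at level $\varepsilon=\varepsilon_*$ and $|J|<h$, then $\Phi_J\succeq0$.*

*Proof.* If $\sigma>\varepsilon'$ on $Z_J$, sum Lemma 3.3(a) over the cells. Otherwise, let $x^\circ$ minimize $\sigma$ on $Z_J$. It is a witness. Write $\theta^\circ$ for its value of $\theta$.

The prefix of $J$ fixes all the $\tau_l$. So $J\subset[T,T+h]$ for some $T\in h\mathbb Z$. With $\theta(t)=(t-T)/h$, we have $\theta=\theta(t_J)$ on $Z_J$. We assume that $J$ lies in the left half of $[T,T+h]$. For the right half, exchange left with right and $\theta$ with $1-\theta$ in what follows.

*Step 1: the vectors $(a_i,b_i)$ of the small coarse variables are parallel.* Otherwise two of them have a significant determinant. Then (7) gives $|p|,|q|\le2^{O(L)}\varepsilon$. Since $|p|=\Omega(|J|)$, both $|J|$ and $s^+-s^-$ are at most $2^{O(L)}\varepsilon$. This contradicts the lower bound in (6).

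There are thus two cases.

- **Case A.** Every small coarse variable has $b_i>0$. Let $\hat x$ be the coarse part of $x^\circ$.
- **Case B.** Every small coarse variable has $b_i=0$. Let $\hat x$ be a binary vector of coarse values minimizing $F_J(\cdot,t_1)$.

In both cases $\hat x$ agrees with $x^\circ$ in the large coordinates, and $v(\hat x,\theta(t))=t$. By (W2), $F_J(\hat x,\theta^\circ,t)=O(N\varepsilon)$ on $J$. The quadratic

$$Q(t)=F_J(\hat x,\theta(t),t)=\omega(t)\,\sigma(\hat x,\theta(t))$$

is nonnegative on $[T,T+h]$.

*Step 2: the variable $\theta$.* Let $\theta^J$ be the value of $\theta$ in $x^J$. We choose an affine function $\bar r$ such that $\bar Q(t)=F_J(\hat x,0,t)+\bar r(t)\theta(t)$ has the following properties.

1. $\bar Q\ge0$ on $J$, and $\bar Q(t_0)=Q(t_0)$.
2. On $J$, the derivative $\bar Q'$ is bounded below by a negligible number.
3. For $j=0,1$, the function $r(t_j)\theta^J-\bar r(t_j)\theta(t_J)$ is nonnegative on $Z_J$ and at least $-O(N\varepsilon)$ on the cube.

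Let $\rho=C_1N\varepsilon h/|J|$, where $C_1$ is a large absolute constant.

Suppose first that $|r|\ge\rho$ throughout $J$. By (W1), $\theta^\circ$ is at distance less than $|J|/h$ from $0$ if $r>0$, and from $1$ if $r<0$. Since $\theta^\circ\le\frac12$ and $J$ is dyadic, it follows that $r>0$ and $t_0=T$.

Take $\bar r=\rho$. By (W1), the quadratic $F_J(\hat x,0,t)$ is $O(N\varepsilon)$ on $J$. Its derivative there is therefore $O(N\varepsilon/|J|)$, with a constant independent of $C_1$. Hence $\bar Q$ is increasing on $J$, and all three properties follow.

Otherwise, Lemma 3.1(c) gives $|r|=O(\rho)$ on $J$. Take $\bar r=r$, so that $\bar Q=Q$ and property 1 holds. Property 3 follows from (W1) and the bound $|r(t_j)|\,|\theta^\circ-\theta(t_J)|=O(N\varepsilon)$. Likewise $Q=O(N\varepsilon)$ on $J$.

The leading coefficient of $Q$ is $c_\theta/h$ for the ratio and $-a_\theta/h$ for the product. Both are at most $2^{O(L)}$ in absolute value. For the ratio, this follows from $r(t)=tc_\theta+a_\theta-hs_J(t)$ and $\rho\le2^{O(L)}$. Expanding $Q(t+\sqrt\varepsilon)\ge0$ for $t\in J$ now gives property 2.

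*Step 3: the coarse variables.* With the sum taken over the small coarse variables,

$$F_J(x^J,t_J)=\Big[\bar Q(t_J)+\sum_ir_i(t_J)(x_i-\hat x_i)\Big]+\sum_{j=0,1}\lambda_j\big[r(t_j)\theta^J-\bar r(t_j)\theta(t_J)\big].$$

The last sum is $\succeq-O(N^2\varepsilon)d_J$ by property 3 and Lemma 2.3. It suffices to prove the same bound for the first bracket.

In Case A, $\sum_ib_i(x_i-\hat x_i)=0$ on $Z_J$. By Step 1, also $\sum_ia_i(x_i-\hat x_i)=0$ there. So, on $Z_J$,

$$\sum_ir_i(t_j)(x_i-\hat x_i)=\omega(t_j)\sum_ic_i(x_i-\hat x_i)\ge0 .$$

The inequality holds because replacing the coarse part of $x^\circ$ by that of $x$ gives another point of $Z_J$, with the same $u$ and $v$. By (W1), the left side is at least $-O(\varepsilon)$ on the cube. Apply Lemma 2.3, multiply by $\lambda_j$, and add $\bar Q(t_J)\succeq0$.

In Case B, write $r_i(t)(x_i-\hat x_i)=\ell_i(t)\delta_i$, where $\delta_i$ is the literal vanishing at $\hat x_i$. Then $\ell_i(t_1)\ge0$. Let $V=\{i:\ell_i(t_0)<0\}$.

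For $i\in V$, the function $r_i$ has a zero $t\in J$. Since $b_i=0$, the slope of $\ell_i$ is then $|a_i|/\omega(t)$, which is significant.

Flipping the coordinates in $V$ leaves $v$ unchanged, so $Q(t_0)+\sum_V\ell_i(t_0)\ge0$. Hence the numbers $\alpha_i=-\ell_i(t_0)/\bar Q(t_0)$, $i\in V$, are positive and sum to at most one. The quadratic $\alpha_i\bar Q+\ell_i$ vanishes at $t_0$ and is increasing on $J$ by property 2. With all functions evaluated at $t_J$, the first bracket equals

$$\Big(1-\sum_{i\in V}\alpha_i\Big)\bar Q+\sum_{i\in V}\Big[\alpha_i\bar Q\,(1-\delta_i)+(\alpha_i\bar Q+\ell_i)\,\delta_i\Big]+\sum_{i\notin V}\ell_i\delta_i .$$

Every term is certified. ∎

### 3.5. SECOND-ORDER CONE REPRESENTATION

We now prove (3). Take levels $\varepsilon_k=\varepsilon_*N^{15(k_*-k)}$ for $0\le k\le k_*$. Choose $k_*$ so large that, at level $\varepsilon_0$, the interval $J_0$ is a live tile with no large variable. At that level $\chi_{J_0}=1$ and $\Phi_{J_0}=\omega(v)\sigma$, modulo the defining equations. The number $k_*$ depends on $\sigma$, but the formulation does not depend on $k_*$.

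Summing over the live tiles $J$ of level $\varepsilon_k$, put

$$\Psi_k=\sum_J\chi_J\Phi_J,\qquad A_k=\sum_J\chi_J,\qquad W_k=\sum_J\chi_Jd_J .$$

Let $E_k$ be the sum of $\chi_J\zeta_I$ over these $J$ and those of their cells $I$ that lie in no live tile of the next level.

Each live tile $J'$ of level $\varepsilon_{k+1}$ lies in a live tile $J$ of level $\varepsilon_k$. Put

$$e_{J'}=\chi_J\sum_{I\subseteq J'}\zeta_I .$$

Let $m_{J'}$ be the event $e_{J'}\ne\chi_{J'}$, in which the two levels disagree about $J'$. Finally, put

$$M_k=\sum_{J'}m_{J'},\qquad Y_k=\sum_{l<k}(E_l+M_l).$$

Multiply the inequalities of Lemma 3.3 by $\chi_J$ and sum over tiles and cells. By (11),

$$e_{J'}\Phi_{J'}\succeq\chi_{J'}\Phi_{J'}-N^5\varepsilon_{k+1}m_{J'}.$$

We obtain

$$\Psi_k\succeq\Psi_{k+1}+\varepsilon_kW_k+\tfrac14\varepsilon_{k+1}E_k-N^5\varepsilon_{k+1}M_k . \tag{14}$$

It remains to bound $M_k$. We have $A_0=1$ and

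$$A_k=E_k+\sum_{J'}e_{J'}\preceq E_k+A_{k+1}+M_k.$$

Summation gives

$$1\preceq A_k+Y_k. \tag{15}$$

Fix $J'\subseteq J$ as above. Let $\tilde J$ be any live tile of level $\varepsilon_k$, and let $I$ be a cell of $\tilde J$. On the event $\zeta_I$, suppose that $\chi_J$ and $\chi_{J'}$ correctly report whether $I\subseteq J$ and whether $I\subseteq J'$. Then $m_{J'}=0$. Lemma 3.5 bounds the two events of an incorrect report, so

$$\zeta_Im_{J'}\preceq O(N^4)\,\zeta_Id_{\tilde J}.$$

Summing over $I$ gives $m_{J'}\preceq O(N^4)d_{\tilde J}$ for every such $\tilde J$. Multiplying (15) by $m_{J'}$, we find

$$m_{J'}\preceq\sum_{\tilde J}\chi_{\tilde J}\,m_{J'}+m_{J'}Y_k\preceq O(N^4)W_k+Y_k .$$

Each $m_{J'}$ has degree five, so this step uses products of at most ten factors, whatever the value of $k$. By Lemma 3.2(a),

$$M_k\preceq O(N^8)(W_k+Y_k). \tag{16}$$

Let $\Theta_k=\Psi_k+\frac14\varepsilon_kY_k$. Then (14) gives

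$$\Theta_k-\Theta_{k+1}\succeq\varepsilon_kW_k+\tfrac14(\varepsilon_k-\varepsilon_{k+1})Y_k-\big(N^5+\tfrac14\big)\varepsilon_{k+1}M_k .$$

By (16), the subtracted term is $\preceq O(N^{-2})\,\varepsilon_k(W_k+Y_k)$. Hence $\Theta_k\succeq\Theta_{k+1}$. Lemmas 3.6 and 3.7 give $\Theta_{k_*}\succeq0$. Since $\Theta_0=\omega(v)\sigma$, this proves (3).

The same proof applies to $-f$. Replacing $u$ by $-u$ preserves the family of sets $B$ and property (2), and the signs of the $a_i$ were used for nothing else.

To pass from certificates to a formulation, take for each block a linear functional $\mu$ on the polynomials of degree at most 14. It has one variable per monomial. We require $\mu(p)\ge0$ for every certified $p$.

This requirement is an explicit conic system. Let $\pi$ be $t_I$ rescaled affinely to $[0,1]$. It depends only on $|I|$, so there are at most $N$ such functions. A quadratic that is nonnegative on $[0,1]$ is a sum of squares of affine functions plus a nonnegative multiple of $\pi(1-\pi)$. The requirement thus says that $\mu$ vanishes on the multiples of the defining equations, and that

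$$\mu(g)\ge0,\qquad0\le\mu(g\pi^2)\le\mu(g\pi),\qquad\mu(g\pi)^2\le\mu(g)\,\mu(g\pi^2) \tag{17}$$

for every $\pi$ and every product $g$ of at most 12 literals and indicators. The last condition is a three-dimensional rotated second-order cone.

Returning to the original variables $x\in\mathbb R^n$, which are linear functions of $\xi$ in each block, we impose

$$(1,x,z)=\sum_{\text{blocks}}\Big(\mu\big(\omega(v)\big),\ \mu\big(\omega(v)\,x\big),\ \mu\big(\eta(v)\,u\big)\Big). \tag{18}$$

The whole system is rational and can be generated in time $L^{O(1)}$.

Evaluation at a point of $\Xi$, divided by $\omega(v)$, is a feasible functional. Taking the other blocks to be zero, it produces the corresponding point of the graph of $f$. So the projection of the system onto $(x,z)$ contains the convex hull of the graph.

Conversely, by (3) and (18), the projection satisfies every valid inequality $\pm z+c^Tx+c_0\ge0$. These inequalities describe the hull, because it is compact and convex. This establishes the main result.

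**THEOREM 3.8.** *Let $H\subset\mathbb R^n$ be a hypercube and let $u,v$ be affine functions, all given by rational data of encoding length $L$. Let $f=uv$, or let $f=u/v$ with $v\ne0$ on $H$. Then*

$$\operatorname{conv}\{(x,f(x)):x\in H\}$$

*is the projection of a system of $L^{O(1)}$ rational linear constraints and three-dimensional second-order cone constraints. The system can be constructed in time $L^{O(1)}$.*

For fixed $x$, the minimum and maximum of $z$ over this system are the convex and concave envelopes of $f$ at $x$.

### 3.6. RELATION TO EARLIER WORKS

The disjunctive approach of [15] was developed further by Khajavirad and Sahinidis [7]. Santana and Dey [11] proved that the convex hull of any quadratic equation over a polytope is second-order cone representable. Their theorem covers both graphs in Theorem 3.8, through a construction of exponential size. Representability was therefore known, and our contribution is the polynomial bound.

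Explicit polyhedral envelopes are available under submodularity assumptions [14]. He, Liu and Tawarmalani [5] convexify the terms $(1,x)/v(x)$ by a projective transformation. They point out that this does not convexify a ratio jointly with the original variables, which is what an envelope requires.

Dey and Khajavirad [4] obtain compact conic hulls for quadratics under sparsity assumptions, whereas the Hessian of $uv$ is generally dense. Box-constrained quadratic programs of fixed rank can be solved in polynomial time [6], but that algorithm does not supply a formulation.

Bivariate envelopes over polygons [8] can be composed with the map $x\mapsto(u(x),v(x))$. The next example shows that this can lose a factor of order $n$.

**EXAMPLE 3.9.** *Let $u=\sum_ix_i$ and $v=1+u$ on $[0,1]^n$. At the vertex $(1,0,\dots,0)$, the convex envelope of $u/v$ equals $1/2$. The pair $(u,v)$ takes the same value at $(1/n,\dots,1/n)$. That point is a convex combination of the origin and the all-ones vector, with weight $1/n$ on the latter. So every convex underestimator that depends on $x$ only through $(u,v)$ is at most $1/(n+1)$ at both points.*

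Two devices in our proof are classical in other settings. The choice of maximal dyadic intervals in (5) is a stopping rule of Calderón–Zygmund type [13]. Case 3 of Lemma 3.5 uses the familiar fact that a nonzero sequence with at most one sign change cannot be orthogonal to all affine sequences.

## 4. Generalizations

In this section, we ask whether the hypercube can be replaced by a polytope or by a set of binary points. Both variants are known to be $\mathcal{NP}$-hard [5, 9]. The reductions used there can be adapted to give unconditional bounds.

We use the following result of Pelleriti and Pokutta [10, Main Theorem 4]. For all large $m$, there is a graph $G_m$ with $m$ vertices and bounded degree whose stable set polytope requires semidefinite representations of size $2^{\Omega(m)}$. Here the size is the order of the matrix inequality. Passing to an exposed face or to a projection does not increase it.

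**PROPOSITION 4.1.** *The convex hull of the graph of a linear fractional function, with data of encoding length $m^{O(1)}$, can require semidefinite representations of size $2^{\Omega(m)}$ over each of the following domains:*

*(a) a polytope given by $O(m^2)$ inequalities;*

*(b) the set $\{0,1\}^n$, with $n=O(m)$.*

*Proof.* (a) We adapt the construction of [9]. Take $x\in[0,1]^m$ with $x_i+x_j\le1$ on the edges of $G_m$. For $i<j$, add variables satisfying

$$\max\{0,x_i+x_j-1\}\le Y_{ij}\le\min\{x_i,x_j\}.$$

Put

$$v=1+\sum_i8^ix_i,\qquad u=2v-1+\sum_i8^{2i}x_i+2\sum_{i<j}8^{i+j}Y_{ij}.$$

Let $\gamma_j=\min\{x_j,1-x_j\}$. Then $x_j-x_j^2\ge\gamma_j/2$ and $Y_{ij}-x_ix_j\ge-\gamma_j$. Hence

$$u-v^2\ge\sum_j8^{2j}\Big(\frac12-\frac27\Big)\gamma_j .$$

So $u/v\ge v$, with equality exactly when $x$ is binary. The face $z=v$ of the hull projects onto the stable set polytope of $G_m$.

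(b) Number the edges of $G_m$. For the $k$th edge $\{i,j\}$, add a binary variable $y_k$. Put

$$v=1+\sum_k4^k(x_i+x_j+y_k),\qquad v_0=1+\sum_k4^k.$$

We have $1/v\ge2/v_0-v/v_0^2$, with equality exactly when $v=v_0$. At binary points, $v=v_0$ means that $x_i+x_j+y_k=1$ on every edge. The corresponding face of the hull of the graph of $1/v$ again projects onto the stable set polytope. ∎

## 5. Conclusions

The second-order cone description of $x/y$ in [15] has a polynomial-size counterpart for every ratio and every product of two rational affine functions over a rational hypercube, provided the denominator does not vanish. For a program built from sums of such terms, the relaxation that replaces each term by its exact envelopes over the variable bounds is therefore a second-order cone program of polynomial size.

The result has two limitations. The degree of the polynomial is far too large for direct computation, and we have made no attempt to reduce it. The size also depends on the encoding length of the coefficients, and we do not know whether a bound polynomial in $n$ alone is possible.
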